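# Exact Latin hypercube sampling with dependence: unbiasedness, variance reduction and a central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Latin hypercube sample can consist of points which have exactly a prescribed copula $C$. The answer is positive for all large sample sizes if $C$ has a positive continuous density whose bivariate marginals grow at the boundary with an exponent below $1/2$. This includes every non-degenerate Gaussian copula in every dimension. The exponent is sharp: strongly dependent Clayton copulas have exponent $1/2$ and, in dimension at least three, admit no such sample of any size $n\ge2$. For every square-integrable integrand our estimator is unbiased and asymptotically normal, and its limit variance is the squared distance of the integrand from the additive functions. Uniformly over all integrands, its variance is at most $1+o(1)$ times the Monte Carlo variance. The results apply to Asian and lookback basket options.

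## 1 Introduction

Let $U=(U^1,\dots,U^d)$, $d\ge 2$, have uniform marginals and copula $C$, and suppose that $\mu(f)=\mathbb E f(U)$ is to be computed for some $f\in L^2(C)$. The Monte Carlo (MC) estimator with $n$ points has variance $\sigma^2_{MC}/n$, where $\sigma^2_{MC}=\operatorname{Var}f(U)$. For independent components, the Latin hypercube sampling (LHS) of McKay et al. (1979) stratifies every marginal and is unbiased. Its variance never exceeds the MC variance by more than a factor $n/(n-1)$ (Owen, 1997). Stein (1987) showed that $n$ times its variance tends to

$$\sigma_*^2(f)=\inf_{g_1,\dots,g_d\in L^2(0,1)}\mathbb E\Big(f(U)-\sum_{j=1}^d g_j(U^j)\Big)^2, \tag{1}$$

and central limit theorems are due to Owen (1992) and Loh (1996).

For dependent components, the usual methods give up either unbiasedness or stratification. Latin hypercube sampling with dependence (LHSD), which goes back to Iman and Conover (1982) and Stein (1987), replaces an i.i.d. sample by its ranks. Packham and Schmidt (2010) for $d=2$, and Aistleitner, Hofer and Tichy (2012) for general $d$, obtained a central limit theorem for integrands of bounded variation. They also studied conditions on $f$ and $C$ for a reduction of variance. Some condition is needed, since LHSD can be worse than MC by an arbitrarily large factor (Remark 3.1). It is also biased. Mondal and Mandal (2019) remove the bias by stratifying conditional distributions instead of marginals. They state in their Section 2.2 that under dependence one cannot stratify all marginals and also preserve the joint distribution.

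We show that both can be done for a large class of copulas, including all non-degenerate Gaussian ones, and that the variance theory of LHS then carries over. For all large $n$ we construct a Latin hypercube sample whose points have exactly the distribution $C$ (Theorem 3.1). Its estimator $\hat\mu_n$ satisfies

$$n\operatorname{Var}\hat\mu_n(f)\le(1+o(1))\,\sigma^2_{MC},\qquad \sqrt n\,\big(\hat\mu_n(f)-\mu(f)\big)\xrightarrow{\mathcal D}N(0,\sigma_*^2(f))$$

for every $f\in L^2(C)$, where the $o(1)$ does not depend on $f$ (Theorems 3.2 and 3.3). The quantity (1) is also familiar as the efficiency bound for estimation with known marginals (Bickel et al., 1991). Theorem 3.4 shows that the exponent in our condition on $C$ cannot be improved.

For $d=2$, existence alone follows from Birkhoff's theorem on doubly stochastic matrices, which gives no control of the variance. For $d\ge3$ one must write a fractional perfect matching of a hypergraph as an average of perfect matchings. This is impossible in general; approximate results of this type go back to Kahn (1996). Our sampler rescales the remaining weights after each draw. Beichl and Sullivan (1999) used this device to estimate permanents, and Dufossé et al. (2019) used tensor scaling in heuristics for hypergraph matching. A related random greedy process is analysed by Kwan et al. (2024). What we add is a stability bound which holds along every run, a martingale expansion which is uniform in the integrand, and an exact removal of the bias.

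Section 2 describes the sampler. Section 3 contains the main results and examples, and Section 4 treats basket options.

## 2 Preliminaries

### 2.1 Latin hypercube samples with a given copula

Put $I_k=[\frac{k-1}n,\frac kn)$ for $k=1,\dots,n$.

**Definition 2.1 (Exact sample).** Random points $V_1,\dots,V_n$ form a *Latin hypercube sample* if, almost surely, for all $j$ and $k$ exactly one of $V_1^j,\dots,V_n^j$ lies in $I_k$. The sample is *exact* if every $V_i$ has distribution $C$. Its estimator is $\hat\mu_n(f)=\frac1n\sum_i f(V_i)$.

Up to a random reordering of the points, exactness means that $\hat\mu_n(f)$ is unbiased for all bounded $f$.

Let $\|\cdot\|_C$ be the norm of $L^2(C)$. Let $\mathcal A_n$ consist of the functions $\sum_jg_j(u^j)$ in which each $g_j$ is constant on each $I_k$, and put

$$\sigma_n(f)=\min_{g\in\mathcal A_n}\|f-g\|_C .$$

Every Latin hypercube sample integrates $\mathcal A_n$ without error. We have $\sigma_*\le\sigma_n\le\sigma_{MC}$, and $\sigma_n(f)\to\sigma_*(f)$ by approximation with step functions.

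A *stratum* is a pair $v=(j,k)$, and its *depth* is $\min(k,n+1-k)$. A *cell* is a set of strata $e=\{(1,k_1),\dots,(d,k_d)\}$. We write $I_e=I_{k_1}\times\dots\times I_{k_d}$ and

$$p(e)=n\,\mathbb P(U\in I_e).$$

Suppose that we choose $n$ pairwise disjoint cells at random, draw one point from $C(\cdot\mid I_e)$ for each of them independently, and put the points in random order. The result is a Latin hypercube sample. It is exact if and only if each cell $e$ is chosen with probability $p(e)$.

### 2.2 Sequential raking

A *state* $W$ of size $m$ is a set containing $m$ strata of each coordinate. For a function $g$ on the cells $e\subset W$, define $\deg g\in\mathbb R^W$ by $(\deg g)_v=\sum_{e\ni v}g(e)$. A *weight* on $W$ is a positive function $q$ on these cells. It is *balanced* if $\deg q=1$. For instance, $\deg p=1$ on the state of all strata. We write

$$q[g]=\sum_{e\subset W}q(e)g(e),\qquad q(v,v')=\sum_{e\ni v,v'}q(e)\quad(v\ne v').$$

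A vector $x\in\mathbb R^W$ defines the *additive function* $x(e)=\sum_{v\in e}x_v$. This function vanishes precisely when $x$ is constant on each coordinate and the $d$ constants sum to zero. We denote the space of these vectors by $\mathcal N$. The orthogonal projection onto the additive functions, for the inner product $q[gh]$, is denoted by $\Pi_q$. On $\mathbb R^W$ we use the Euclidean inner product and norm.

The following rescaling is the *raking* of Deming and Stephan (1940).

**Lemma 2.1.** *For every weight $w$ on $W$ there is a unique balanced weight $q=w\exp(x)$ with $x$ additive. If $\max w\le\Lambda\min w$, then $\Lambda^{-d-1}\le m^{d-1}q\le\Lambda^{d+1}$.*

**Proof.** The expression

$$w[\exp(x)]-\sum_vx_v=\sum_{e\subset W}\big(w(e)\exp(x(e))-m^{1-d}x(e)\big)$$

is strictly convex and coercive on the space of additive functions. Its critical points are the $x$ for which $w\exp(x)$ is balanced. This proves the first claim. Comparing the balance equations of two strata of the same coordinate gives $\exp(x_v-x_{v'})\le\Lambda$. Hence $\max q\le\Lambda^{d+1}\min q$, and the average of $q$ is $m^{1-d}$. ∎

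**Definition 2.2 (Sequential raking).** Fix $\delta>0$ and a balanced weight $w$ on the state $W_0$ of all strata. For $t=0,\dots,n-1$, put $m=n-t$ and let $q_t$ be the raking of the restriction of $w$ to $W_t$.

- *Boundary step.* If $W_t$ contains a stratum of depth at most $\delta n$, let $v_t$ be one of least depth, with ties broken by a fixed rule. Draw $e_t$ among the cells containing $v_t$, with probabilities $q_t(e)$.
- *Interior step.* Otherwise, draw $e_t$ among all cells of $W_t$, with probabilities $q_t(e)/m$.

Then set $W_{t+1}=W_t\setminus e_t$. At the end, generate points from the chosen cells as in Section 2.1.

We write $\pi_w(e)$ for the probability that $e$ is chosen, $\Pi_t$ for $\Pi_{q_t}$, and $\mathbb E_t$, $\mathbb P_t$ for conditioning on the past before step $t$. We set $q_n=0$. For the independence copula and $w=p$, the procedure is ordinary LHS.

## 3 Unbiasedness, variance reduction and central limit theorem

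We assume that $C$ has a density $c$, with bivariate marginal densities $c_{ij}$, and we put $\bar u=\min(u,1-u)$. Our conditions are the following.

**(A)** On every compact subset of $(0,1)^d$, the density $c$ is bounded and bounded away from zero.

**(B)** For some $0<a<1/2$, the functions $(\bar u\,\bar v)^a\,c_{ij}(u,v)$ are bounded on $(0,1)^2$.

The letter $K$ denotes constants which may change from line to line. They depend only on $d$, $a$ and the bounds in (A) and (B). Put

$$\varepsilon_n=n^{a-1/2},\qquad \omega_v=\big(n/\operatorname{depth}(v)\big)^a .$$

Thus $1\le\omega_v\le n^a$, and $\omega$ also denotes the additive function $\omega(e)=\sum_{v\in e}\omega_v$. For $v=(j,k)$ we have $\int_{I_k}\bar u^{-a}du\le K\omega_v/n$. Together with (B) and $2a<1$, this gives

$$p(v,v')\le K\frac{\omega_v\omega_{v'}}n,\qquad \sum_{\operatorname{depth}(v)\le\gamma n}\omega_v^2\le K\gamma^{1-2a}n\quad(0<\gamma\le1). \tag{2}$$

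**Definition 3.1 (Regular weights).** A weight $q$ on a state $W$ of size $m$ is *$L$-regular* if

$$\tfrac12\le\deg q\le1,\qquad q(v,v')\le L\frac{\omega_v\omega_{v'}}m,\qquad \sum_{v\in W}\omega_v^2\le Lm,$$

and

$$\operatorname{dist}(x,\mathcal N)^2\le L\,q[x^2]\qquad\text{for all }x\in\mathbb R^W. \tag{3}$$

In the next two lemmas the constants depend only on $d$ and $L$. The first lemma bounds additive projections pointwise. Given $q$ and a function $f$ on the cells, define the *majorant*

$$f^*(e)=|f(e)|+F(e)+\omega(e)\frac{\langle\omega,F\rangle}m,\qquad F=\deg(q|f|).$$

It is monotone in $|f|$ and in $q$.

**Lemma 3.1.** *Let $q$ be $L$-regular, and put $Hx=\deg(qx)$. Then $H\omega\le K\omega$, and there is a linear map $\Psi:\mathcal N^\perp\to\mathbb R^W$ with*

$$H\Psi b=b,\qquad |\Psi b|\le2|b|+K\omega\,\langle\omega,|b|\rangle/m. \tag{4}$$

*Moreover, for every $f$,*

$$|\Pi_qf|\le Kf^*,\qquad q[(\Pi_qf)^2]\le L\|\deg(qf)\|^2, \tag{5}$$

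$$q[(f^*)^2]\le Kq[f^2],\qquad q[\omega f^*]\le Kq[\omega|f|],\qquad \omega^*\le K\omega. \tag{6}$$

**Proof.** We have $\langle x,Hy\rangle=q[xy]$. So $H$ is symmetric with kernel $\mathcal N$, and by (3) its inverse on $\mathcal N^\perp$ has norm at most $L$. Write $H=D+A$, where $D$ is diagonal with entries $\deg q$ and $A$ has off-diagonal entries $q(v,v')$. Regularity gives

$$|Ay|\le L\omega\,\langle\omega,|y|\rangle/m,$$

and in particular $H\omega\le K\omega$.

Let $b\in\mathcal N^\perp$ and $\beta=\langle\omega,|b|\rangle/m$. The vector $b'=b-HD^{-1}b=-AD^{-1}b$ lies in $\mathcal N^\perp$ and satisfies $|b'|\le K\beta\omega$. Hence $y=H^{-1}b'$ has $\|y\|\le K\beta\sqrt m$. It follows that $|Ay|\le K\beta\omega$, and then $|y|=|D^{-1}(b'-Ay)|\le K\beta\omega$. Thus $\Psi b=D^{-1}b+y$ satisfies (4).

For $b=\deg(qf)$ we have $\langle b,x\rangle=q[fx]$. Therefore $b\in\mathcal N^\perp$, and $\Pi_qf$ is the additive function of $\Psi b$. Also $q[(\Pi_qf)^2]=\langle b,H^{-1}b\rangle$. This proves (5).

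The first bound in (6) follows from $\|F\|^2\le d\,q[f^2]$ and $q[x^2]\le d\|x\|^2$. The second follows from $q[\omega^2]\le Km$ and

$$q[\omega F]=\langle H\omega,F\rangle\le K\langle\omega,F\rangle=Kq[\omega|f|].$$

For the third, note that $F=H\omega$ when $f=\omega$. ∎

Next we bound the effect of deleting one cell.

**Lemma 3.2.** *There is $\eta_0=\eta_0(d,L)>0$ with the following property. Let $q$ be balanced and $L$-regular on $W$, with $\max_W\omega_v^2\le\eta_0m$, and let $e\subset W$ be a cell. Then the raking of $q$ on $W\setminus e$ is $q\exp(x)$, where*

$$|x_v|\le K\omega_v\,\omega(e)/m.$$

**Proof.** Let $\tilde q$ be the restriction of $q$ to $W\setminus e$, and put $b=1-\deg\tilde q$. Then

$$0\le b_v\le L\omega_v\omega(e)/m\le dL\eta_0 .$$

If $y\in\mathbb R^{W\setminus e}$ is orthogonal to $\mathcal N$, so is its extension by zero to $W$. Hence

$$\|y\|^2/L\le q[y^2]\le\tilde q[y^2]+d\sum_vb_vy_v^2 .$$

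For small $\eta_0$ it follows that $\tilde q$ is $2L$-regular. Let $H$ and $\Psi$ be its operators from Lemma 3.1.

The weight $\tilde q\exp(x)$ is balanced if and only if

$$Hx=b-Q(x),\qquad Q(x)=\deg\big(\tilde q\,(\exp(x)-1-x)\big).$$

Both $b$ and $Q(x)$ lie in $\mathcal N^\perp$. Consider the box $|x|\le\tau\omega$ in $\mathbb R^{W\setminus e}$, and suppose that $\eta=d\tau\max_W\omega_v\le1$. For $x$ in this box, $0\le\exp(x)-1-x\le\eta\tau\omega$ on all cells, so that $|Q(x)|\le K\eta\tau\omega$. By (4),

$$|\Psi(b-Q(x))|\le K_1\big(\omega(e)/m+\eta\tau\big)\omega$$

with a constant $K_1\ge1$. Take $\tau=2K_1\omega(e)/m$. Then $\eta\le2K_1d^2\eta_0\le1/(2K_1)$ for small $\eta_0$. Hence $x\mapsto\Psi(b-Q(x))$ maps the box into itself, and Brouwer's theorem gives a fixed point. The claim follows from the uniqueness in Lemma 2.1. ∎

The following proposition holds for every run, without an exceptional event. This is the reason for treating the strata of small depth first.

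**Proposition 3.1.** *There are $\delta>0$, $L$ and $n_0$ such that the following holds for $n\ge n_0$, for every balanced $w$ with $p/2\le w\le2p$, and for every run of sequential raking.*

*(a) The weights $p,q_0,\dots,q_{n-1}$ are $L$-regular.*

*(b) There are at most $n/2$ boundary steps, and in each of them $q_t\le4p$.*

*(c) In an interior step, $\omega$ is bounded on $W_t$. Both $m^{d-1}q_t$ and $n^{d-1}p$ lie between $1/K$ and $K$ on the cells of $W_t$.*

*(d) On $W_{t+1}$ we have $q_{t+1}=q_t\exp(x)$ with $|x_v|\le K\omega_v\omega(e_t)/m$.*

**Proof.** Let $B$ consist of nonempty sets $B_1,\dots,B_d$ of strata, one for each coordinate. After subtracting an element of $\mathcal N$, a vector $x$ has the same mean $\bar x$ on every $B_j$. The average of $x(e)^2$ over $e\subset B$ is then $d^2\bar x^2$ plus the sum of the variances of $x$ on the $B_j$. Consequently

$$\sum_{e\subset B}x(e)^2\ge\big(\min_j|B_j|\big)^{d-1}\sum_{v\in B}x_v^2. \tag{7}$$

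We claim that every balanced $q$ with $p/4\le q\le4p$, on a state $W$ of size $m\ge n/2$, is $L_1$-regular for a constant $L_1$ which does not involve $\delta$. By (2), only (3) needs proof. Let $B$ consist of the strata of $W$ of depth greater than $\gamma n$, where $\gamma\le1/8$. Then $|B_j|\ge n/4$. Normalise $x$ as above and write $x=x'+x''$, with $x'$ supported on $B$ and $x''$ on $W\setminus B$. By (2),

$$q[(x'')^2]\ge(1-K\gamma^{1-2a})\|x''\|^2\ge\tfrac12\|x''\|^2$$

for a small fixed $\gamma$. By (A) we have $q\ge n^{1-d}/K$ on the cells of $B$, so (7) gives $\|x'\|^2\le Kq[x^2]$. Finally, $q[(x'')^2]\le2q[x^2]+2d\|x'\|^2$. These three inequalities prove the claim.

There are at most $2d\delta n$ boundary steps, which is at most $n/2$ for small $\delta$. We show by induction that $p/4\le q_t\le4p$ during these steps. Suppose that this holds up to a boundary step $t$. For large $n$, Lemma 3.2 applies at all steps $s\le t$, because $n^{2a}=o(n)$. Let $e\subset W_{t+1}$. Since $v_s$ has least depth in $W_s$, both $\omega(e)$ and $\omega(e_s)$ are at most $d\omega_{v_s}$. The $v_s$ are distinct, so (2) yields

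$$\Big|\log\frac{q_{t+1}(e)}{w(e)}\Big|\le\frac Kn\sum_{s\le t}\omega_{v_s}^2\le K\delta^{1-2a}. \tag{8}$$

Here $K$ does not depend on $\delta$. We fix $\delta$ so that the right-hand side is at most $\log2$, which completes the induction.

In an interior step we have $\omega_v\le\delta^{-a}$ on $W_t$, and all remaining boxes lie in $[\delta/2,1-\delta/2]^d$. Thus (c) follows from (A) and Lemma 2.1. Regularity follows from (c) and (7) with $B=W_t$. Lemma 3.2 gives (d) when $m$ exceeds a constant. For the remaining values $m\ge2$, the additive function $\log(q_{t+1}/q_t)$ is bounded by (c). By (7) it is represented by a bounded vector, which again gives (d). ∎

From now on $\delta$ is fixed, and $n$ and $w$ are as in Proposition 3.1. To measure the error made in one step, put

$$z=\frac{\omega(e)\omega(e')}m,\qquad k=|e\cap e'|,\qquad \Gamma_m(e,e')=z^2+zk+k(k-1),$$

$$G_t(g)=\sum_{e'\subset W_t}q_t(e')\,|g(e')|\,\Gamma_m(e_t,e').$$

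For an $L$-regular weight $q$ on a state of size $m$, and a cell $e$ of that state,

$$\sum_{e'}q(e')\Gamma_m(e,e')\le K\omega(e)^2/m. \tag{9}$$

Indeed, the three terms are bounded by means of $q[\omega^2]\le Km$, $H\omega\le K\omega$ and the bound on $q(v,v')$, respectively.

**Lemma 3.3.** *Let $g$ be a function on the cells of $W_t$, determined before step $t$, and let $r=g-\Pi_tg$. Then $\mathbb E_t\,r(e_t)=0$, and*

$$g(e_t)+q_{t+1}[g]-q_t[g]=r(e_t)+\rho_t(g),\qquad|\rho_t(g)|\le KG_t(r), \tag{10}$$

$$q_{t+1}[(\Pi_{t+1}r)^2]\le KG_t(r^2). \tag{11}$$

**Proof.** We have $\deg(q_tr)=0$, which gives $\mathbb E_t\,r(e_t)=0$ in both kinds of step.

Extend $q_{t+1}$ by zero to all cells of $W_t$, and extend the vector $x$ of Proposition 3.1(d) by zero to $W_t$. Take $z$ and $k$ for the pair $(e_t,e')$, so that $|x(e')|\le Kz\le K$. The function $\mathbf 1_{\{e_t\}}+q_{t+1}-q_t$ has degree zero. We may therefore replace $g$ by $r$ on the left of (10). Since $k-x$ is an additive function of $e'$, it is orthogonal to $r$. This gives

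$$\rho_t(g)=q_t\big[r\,\big(\mathbf 1_{\{k=0\}}\exp(x)-1+k-x\big)\big].$$

The inner bracket is $\exp(x)-1-x$ if $k=0$, and $k-1-x$ otherwise. In both cases its absolute value is at most $K\Gamma_m$, which proves (10).

For $v\in W_{t+1}$ we have

$$\big|\deg(q_{t+1}r)_v\big|=\Big|\sum_{e'\ni v}(q_{t+1}-q_t)\,r\Big|\le K\sum_{e'\ni v}q_t\,(z+k)\,|r| .$$

Moreover $\sum_{e'\ni v}q_t=1$ and $\sum_{e'\ni v}q_tk\le L\omega_v\omega(e_t)/m$. The last quantity is at most $Lz$ for each $e'\ni v$. Applying the Cauchy–Schwarz inequality to the two terms separately, we get

$$\deg(q_{t+1}r)_v^2\le K\sum_{e'\ni v}q_t\,(z^2+zk)\,r^2 .$$

Summation over $v$ and (5) give (11). ∎

Let $\mathcal B$ be the set of boundary steps.

**Lemma 3.4.** *(a) For every deterministic $g\ge0$,*

$$\sum_{t\in\mathcal B}\mathbb E_tG_t(g)\le\frac Kn\,p[\omega^2g]\ \text{ in every run},\qquad \mathbb E\Big(\sum_{t\in\mathcal B}G_t(g)\Big)^2\le\frac Kn\,p[\omega^2g^2].$$

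*(b) In an interior step, for every $g$ determined before that step,*

$$\mathbb E_tG_t(g)\le Km^{-2}q_t[|g|],\qquad \mathbb E_t\big[G_t(g)^2\big]\le Km^{-3}q_t[g^2].$$

*(c) If $t\notin\mathcal B$ and $e\subset W_t$, then*

$$\lambda_t(e):=\prod_{s<t,\ s\notin\mathcal B}\mathbb P_s(e_s\cap e=\emptyset)\le K(m/n)^d .$$

*For deterministic $g\ge0$ we also have $\mathbb E\big[\mathbf 1_{\{t\notin\mathcal B\}}q_t[g]\big]\le K\frac mn\,p[g]$.*

**Proof.** (a) A cell $e$ can be drawn in a boundary step only if $v_t\in e\subset W_t$. This happens for at most one $t$, since $v_t$ is then deleted. Hence $\sum_{t\in\mathcal B}\mathbb P_t(e_t=e)\le4p(e)$. As $q_t\le4p$ and $m\ge n/2$, the first sum is at most

$$K\sum_{e,e'}p(e)p(e')g(e')\Gamma_n(e,e').$$

Now use the symmetry of $\Gamma_n$ and (9) for $p$.

The drawn cells are disjoint, so (2) gives

$$\sum_t\omega(e_t)^2\le Kn. \tag{12}$$

By (9) it follows that $\sum_{t\in\mathcal B}G_t(1)\le K$. The Cauchy–Schwarz inequality then gives $(\sum_{t\in\mathcal B}G_t(g))^2\le K\sum_{t\in\mathcal B}G_t(g^2)$, and the second bound follows from the first.

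(b) Use (9) for $q_t$, the boundedness of $\omega$, and $G_t(g)^2\le G_t(1)G_t(g^2)$.

(c) In an interior step on a state of size $l$, each stratum is hit with probability $1/l$, and each pair with probability at most $K/l^2$. By Bonferroni's inequality, a given cell is avoided with probability at most $\exp(-d/l+K/l^2)$. The interior steps start at a size of at least $n/2$. Taking products, we obtain the bound on $\lambda_t(e)$, and also

$$\mathbb P(t\notin\mathcal B,\ e\subset W_t)\le K(m/n)^d.$$

The last claim now follows from Proposition 3.1(c). ∎

We can now expand both the sum over the chosen cells and its quadratic variation.

**Proposition 3.2.** *For a function $f$ on the cells, put $r_t=f-\Pi_tf$ and $h_t=r_t^2-\Pi_t(r_t^2)$. Then $r_t(e_t)$ and $h_t(e_t)$ are martingale differences, and*

$$\sum_tf(e_t)=w[f]+\sum_tr_t(e_t)+R,\qquad \mathbb ER^2\le K\varepsilon_n^2\,p[f^2], \tag{13}$$

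$$\sum_tr_t(e_t)^2=w[r_0^2]+\sum_th_t(e_t)+R',\qquad \mathbb E|R'|\le K\varepsilon_n^2\,p[f^2]. \tag{14}$$

*If $|f|\le1$, then $|r_t|\le K\omega$ and $|h_t|\le Kn^a\omega$.*

**Proof.** Summing (10) gives the identity in (13), with $|R|\le K\sum_tG_t(r_t)$. Next apply (10) to $g=r_t^2$. Since $r_{t+1}=r_t-\Pi_{t+1}r_t$, we have

$$q_{t+1}[r_t^2]=q_{t+1}[r_{t+1}^2]+q_{t+1}[(\Pi_{t+1}r_t)^2].$$

Summation and (11) give the identity in (14), with $|R'|\le K\sum_t\big(G_t(h_t)+G_t(r_t^2)\big)$.

For the boundary steps, take majorants with respect to $p$. By (5) and Proposition 3.1(b),

$$|r_t|\le Kf^*,\qquad |h_t|+r_t^2\le K\big((f^*)^2\big)^*.$$

We use Lemma 3.4(a), (6) and $\omega\le dn^a$. The boundary part of $R$ has second moment at most

$$Kn^{-1}p[\omega^2(f^*)^2]\le K\varepsilon_n^2\,p[f^2].$$

The boundary part of $R'$ has first absolute moment at most

$$Kn^{a-1}p\big[\omega\,((f^*)^2)^*\big]\le Kn^{a-1}p[\omega(f^*)^2]\le K\varepsilon_n^2\,p[f^2].$$

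In the interior steps, $q_t[r_t^2]\le q_t[f^2]$, and $q_t[|h_t|]\le Kq_t[r_t^2]$ by (5) and (6). By Lemma 3.4(b) and (c), the interior part of $R$ has $L^2$-norm at most

$$K\sum_{m=1}^n\frac1m\Big(\frac{p[f^2]}n\Big)^{1/2}\le K\varepsilon_n\,p[f^2]^{1/2}.$$

Likewise, the interior part of $R'$ has first absolute moment at most $Kn^{-1}\log n\;p[f^2]$.

The final assertion follows from (5) and $\omega^*\le K\omega$, applied first to $|f|\le\omega$ and then to $r_t^2\le Kn^a\omega$. ∎

The bias is removed by a small random change of the initial weight. Call a balanced weight $w$ *admissible* if

$$|w-p|\le K_0\,n^{a-1}\omega\,p,$$

where $K_0$ is the constant determined in the next proof. Admissible weights satisfy $|w-p|\le K\varepsilon_n^2p$, and hence $p/2\le w\le2p$ for large $n$.

**Theorem 3.1.** *Assume (A) and (B). For every sufficiently large $n$ there is an exact Latin hypercube sample of size $n$.*

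*More precisely, there is a random admissible weight $w$ with $\mathbb E\pi_w=p$, which can be generated with an expected number of $O(n^{2d+1})$ rakings. Moreover, every admissible $w$, including $w=p$, satisfies $|\pi_w-p|\le K\varepsilon_n^2p$.*

**Proof.** Let $w$ be balanced with $p/2\le w\le2p$. We first construct an unbiased estimate of $\pi_w-w$ which is small with probability one.

Fix a cell $e$, and put

$$\beta_t=\mathbb E_t\rho_t(\mathbf 1_{\{e\}})=\mathbb P_t(e_t=e)+\mathbb E_tq_{t+1}(e)-q_t(e).$$

This is a function of $W_t$ which vanishes unless $e\subset W_t$, and $\pi_w(e)-w(e)=\mathbb E\sum_t\beta_t$. By (5), (6), (10) and Lemma 3.4, every run satisfies

$$\sum_{t\in\mathcal B}|\beta_t|\le Kn^{a-1}\omega(e)p(e),\qquad |\beta_t|\le Km^{-2}q_t(e)\le Km^{-d-1}\quad(t\notin\mathcal B).$$

Perform the boundary steps as usual. If no stratum of $e$ has been deleted, continue until $m=1$, conditioning each draw on being disjoint from $e$. Along this modified run, put

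$$Y(e)=\sum_{t\in\mathcal B}\beta_t+\sum_{t\notin\mathcal B}\lambda_t(e)\beta_t .$$

The second sum is omitted if $e$ was hit during the boundary steps. The factor $\lambda_t(e)$ is the likelihood ratio of the original run to the modified run, up to step $t$. Hence $\mathbb EY(e)=\pi_w(e)-w(e)$. When the second sum is present, Lemma 3.4(c) and Proposition 3.1(c) bound it by

$$Kn^{-d}\log n\le Kn^{-1}\log n\;p(e).$$

Doing this for every cell gives a random function $Y$ with $|Y|\le Kn^{a-1}\omega p$.

Now put $Z=Y-p\,\Pi_p(Y/p)$, so that $\deg Z=0$. Since $\deg(\pi_w-w)=0$, we still have $\mathbb EZ=\pi_w-w$. By (5) and (6),

$$|Z|\le\tfrac12K_0\,n^{a-1}\omega p$$

for a constant $K_0$ independent of $w$. This defines $K_0$ and proves the last assertion of the theorem.

It remains to apply a randomised telescoping argument, in the spirit of Rhee and Glynn (2015). Let $w_0=p$ and $w_{i+1}=p-2Z_i$, where $Z_i$ is generated as above from $w_i$ with fresh randomness. All $w_i$ are admissible. With $y_i=\mathbb Ew_i-p$ we have

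$$\mathbb E\pi_{w_i}=\mathbb Ew_i+\mathbb EZ_i=p+y_i-\tfrac12y_{i+1}.$$

Let $N$ be independent of everything else, with $\mathbb P(N=i)=2^{-i-1}$ for $i\ge0$. The $y_i$ are bounded and $y_0=0$, so

$$\mathbb E\pi_{w_N}=p+\sum_{i\ge0}\big(2^{-i-1}y_i-2^{-i-2}y_{i+1}\big)=p .$$

Thus sequential raking from $w_N$ is exact. Each $\beta_t$ requires $O(n^d)$ rakings, each $Z_i$ requires at most $n^{d+1}$ such values, and $\mathbb EN=1$. ∎

In the next two theorems, $\hat\mu_n$ is obtained by sequential raking from an admissible weight, which may be random. This covers both the exact sample of Theorem 3.1 and the simpler choice $w=p$.

**Theorem 3.2.** *Assume (A) and (B). There are $K$ and $n_0$ such that, for all $n\ge n_0$ and all $f\in L^2(C)$,*

$$\Big|\,n\,\mathbb E\big(\hat\mu_n(f)-\mu(f)\big)^2-\sigma_n^2(f)\Big|\le Kn^{a-1/2}\,\sigma_n^2(f).$$

*In particular, $n$ times the mean squared error is at most $(1+Kn^{a-1/2})\sigma_{MC}^2$ and converges to $\sigma_*^2(f)$.*

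**Proof.** Since $\mathcal A_n$ is integrated without error, we may assume $f\perp\mathcal A_n$. Then $\mu(f)=0$ and $\|f\|_C=\sigma_n(f)$. We may also condition on $w$.

Let $\bar f(e)=\mathbb E[f(U)\mid U\in I_e]$, regarded also as a step function on the cube. Then $\Pi_p\bar f=0$ and $p[\bar f^2]=n\|\bar f\|_C^2$. The points are independent given their cells, and $\pi_w=(1+O(\varepsilon_n^2))p$. Hence

$$\mathbb E\Big(\sum_if(V_i)\Big)^2=\mathbb E\Big(\sum_t\bar f(e_t)\Big)^2+(1+O(\varepsilon_n^2))\,n\|f-\bar f\|_C^2. \tag{15}$$

Apply Proposition 3.2 to $\bar f$. Admissibility and $p[\omega^2]\le Kn$ give

$$\big(w[\bar f]-p[\bar f]\big)^2\le K\varepsilon_n^2\,p[\bar f^2],\qquad w[r_0^2]=(1+O(\varepsilon_n^2))\min_xp[(\bar f-x)^2]. \tag{16}$$

Here $p[\bar f]=0$, and the minimum over additive $x$ equals $p[\bar f^2]$. By (14), the martingale $\sum_tr_t(e_t)$ has second moment $(1+O(\varepsilon_n^2))p[\bar f^2]$. By (13), the first term on the right of (15) is therefore $(1+O(\varepsilon_n))n\|\bar f\|_C^2$. The claim follows from $\|f\|_C^2=\|\bar f\|_C^2+\|f-\bar f\|_C^2$. ∎

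We use the martingale central limit theorem of McLeish (1974) in the following form. Let $(X_{n,t})$ be a martingale difference array, with $\max_t|X_{n,t}|$ bounded by a deterministic null sequence. If $\sum_tX_{n,t}^2$ converges in probability to a constant $\sigma^2$, then $\sum_tX_{n,t}\xrightarrow{\mathcal D}N(0,\sigma^2)$.

**Theorem 3.3.** *Assume (A) and (B). For every $f\in L^2(C)$,*

$$\sqrt n\,\big(\hat\mu_n(f)-\mu(f)\big)\xrightarrow{\mathcal D}N(0,\sigma_*^2(f)).$$

**Proof.** First let $f$ be continuous on $[0,1]^d$ with $|f|\le1$, and apply Proposition 3.2 to its cell means $\bar f$. Since $\|f-\bar f\|_C\to0$, the randomness within the cells is negligible. The bounds (16) do not require orthogonality, and $p[\bar f]=n\mu(f)$. Thus (13) gives

$$\sqrt n\,\big(\hat\mu_n(f)-\mu(f)\big)=n^{-1/2}\sum_tr_t(e_t)+o_{\mathbb P}(1).$$

The increments $n^{-1/2}r_t(e_t)$ are bounded by $K\varepsilon_n\to0$. By (12),

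$$\mathbb E\Big(\sum_th_t(e_t)\Big)^2\le Kn^{2a}\,\mathbb E\sum_t\omega(e_t)^2\le Kn^{1+2a}=o(n^2).$$

Hence (14) and (16) give

$$\frac1n\sum_tr_t(e_t)^2=\sigma_n^2(\bar f)+o_{\mathbb P}(1)\xrightarrow{\mathbb P}\sigma_*^2(f),$$

and McLeish's theorem applies. By scaling, the claim holds for every continuous $f$.

For general $f$, choose a continuous $g$ with $\|f-g\|_C\le\eta$. By Theorem 3.2, the normalised errors for $f$ and $g$ differ by at most $2\eta$ in $L^2$ for large $n$. Also $|\sigma_*(f)-\sigma_*(g)|\le\eta$. Letting $\eta\to0$ completes the proof. ∎

The restriction $a<1/2$ was used in (8). It cannot be relaxed, even for existence alone.

**Theorem 3.4.** *Let $d\ge3$ and $\theta\ge4$. The Clayton copula*

$$C(u)=\Big(\sum_{j=1}^d(u^j)^{-\theta}-d+1\Big)^{-1/\theta}$$

*satisfies (A), and satisfies the bound in (B) with $a=1/2$. It has no exact Latin hypercube sample of any size $n\ge2$.*

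**Proof.** The density is positive and continuous on the open cube. Since $u^{-\theta}+v^{-\theta}-1\ge(uv)^{-\theta/2}$,

$$c_{ij}(u,v)=(1+\theta)(uv)^{-\theta-1}\big(u^{-\theta}+v^{-\theta}-1\big)^{-2-1/\theta}\le(1+\theta)(uv)^{-1/2}.$$

Let $M$ be the set of points for which at least two of the first three coordinates lie in $I_1$. Any two points of $M$ share a stratum. A Latin hypercube sample therefore has at most one point in $M$, and exactness would imply $n\,\mathbb P(U\in M)\le1$.

Put $s=1/\theta$ and $y=1-n^{-\theta}\in(0,1)$. Inclusion–exclusion gives

$$n\,\mathbb P(U\in M)=\phi(y):=3(1+y)^{-s}-2(1+2y)^{-s}.$$

The derivative $\phi'$ has the sign of $4-3\big(\frac{1+2y}{1+y}\big)^{s+1}$. So $\phi$ first increases and then decreases, and $\phi(y)>\min(\phi(0),\phi(1))$. We have $\phi(0)=1$ and $\phi(1)=3\cdot2^{-s}-2\cdot3^{-s}$.

The derivative of the last expression in $s$ has the sign of $2\log3-3(3/2)^s\log2$, so it too first increases and then decreases. It equals $1$ at $s=0$ and $1.003\ldots$ at $s=1/4$. Thus $\phi(1)>1$ for $0<s\le1/4$. Hence $\phi(y)>1$, a contradiction. ∎

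**Remark 3.1 (Comparison with LHSD).** For $f\in C^1([0,1]^d)$, the rank-based estimator is asymptotically normal with variance

$$\sigma^2_{LHSD}=\operatorname{Var}\Big(f(U)-\sum_jg_j(U^j)\Big),\qquad g_j(u)=\mathbb E\big[\partial_jf(U)\mathbf 1_{\{U^j<u\}}\big];$$

see Radulović et al. (2017, Theorem 6 of the arXiv version). Hence $\sigma_*^2\le\min(\sigma^2_{LHSD},\sigma^2_{MC})$.

The gain can be arbitrarily large. For $0<\alpha<1$, take

$$c(u)=1+2\sum_{k\ge1}\alpha^k\cos2\pi k(u^1-u^2-u^3),\qquad f(u)=\cos2\pi(u^2+u^3)-\alpha\cos2\pi u^1 .$$

This density is a Poisson kernel, so it satisfies (A) and (B). The components are pairwise independent, and $\mathbb E[f(U)\mid U^j]=0$ for all $j$. Up to constants, $g_1(u)=-\alpha\cos2\pi u$ and $g_2=g_3=0$. Therefore $\sigma^2_{LHSD}=1/2$, whereas $\sigma_*^2=\sigma^2_{MC}=(1-\alpha^2)/2$.

**Remark 3.2 (Examples).** Every Gaussian copula with a non-singular correlation matrix satisfies (A) and (B). For a pair with correlation $\varrho$, put $x=\Phi^{-1}(u)$, $y=\Phi^{-1}(v)$ and $a=|\varrho|/(1+|\varrho|)<1/2$. Since $\bar u\le\exp(-x^2/2)$,

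$$\sqrt{1-\varrho^2}\;c_{ij}(u,v)=\exp\frac{2\varrho xy-\varrho^2(x^2+y^2)}{2(1-\varrho^2)}\le\exp\frac{a(x^2+y^2)}2\le(\bar u\bar v)^{-a}.$$

The bound persists when $a$ is increased, so one exponent serves for all pairs.

The conditions also hold for every bounded density which is positive and continuous on the open cube. This includes the Farlie–Gumbel–Morgenstern (FGM) densities $1+\alpha\prod_j(1-2u^j)$ for all $\alpha\in[-1,1]$. They are preserved under finite mixtures and under joining independent blocks.

A lower bound on $n$ is unavoidable. For $n=2$ and $d=3$, the boxes $I_1^3$ and $I_2^3$ are always occupied together. Their FGM probabilities differ when $\alpha\ne0$.

**Remark 3.3 (Tail dependence).** The obstruction in Theorem 3.4 disappears if the extreme strata are merged. Assume (A), and assume that the marginal densities of all orders are locally bounded on the open cubes. This covers the Clayton, Gumbel and Student copulas.

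Fix $0<\gamma<1/2$, and let $\psi$ collapse each of $[0,\gamma)$ and $(1-\gamma,1]$ to a point, in every coordinate. Redrawing the components of $U$ uniformly within these two intervals gives a copula whose density is bounded above and away from zero. Take its exact sample $(\tilde V_i)$ from Theorem 3.1. Then draw the $V_i$ independently from the law of $U$ given $\psi(U)=\psi(\tilde V_i)$.

Every $V_i$ has law $C$, and every stratum inside $[\gamma,1-\gamma]$ contains exactly one point. Put $f_\gamma=\mathbb E[f\mid\psi]$. For every additive $g$ which is a function of $\psi$, Theorem 3.2 gives

$$\limsup_n\,n\operatorname{Var}\hat\mu_n(f)\le\|f-f_\gamma\|_C^2+\|f_\gamma-g\|_C^2=\|f-g\|_C^2 .$$

The infimum over these $g$ tends to $\sigma_*^2(f)$ as $\gamma\to0$.

## 4 Application to option pricing

Let $\bar S_1,\dots,\bar S_\ell$ be the values of a basket at the monitoring dates, and let $\kappa$ be the strike. Up to discounting, the Asian and lookback calls pay

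$$\Big(\frac1\ell\sum_{i=1}^\ell\bar S_i-\kappa\Big)^+\qquad\text{and}\qquad\Big(\max_{i\le\ell}\bar S_i-\kappa\Big)^+ .$$

In the variance gamma model of Aistleitner, Hofer and Tichy (2012), these payoffs are functions of $80$ uniform variables. The variables form eight independent blocks, each with a ten-dimensional FGM copula. The payoffs are unbounded, so a limit theorem for functions of bounded variation does not cover them.

They are square-integrable whenever the asset prices are. This holds if the upward gamma increments have scale parameter below $1/2$, and the parameters of that paper give a scale of about $0.04$. By Remark 3.2, Theorems 3.1–3.3 apply. For large $n$ we obtain an unbiased price estimator which is stratified in all $80$ variables and is asymptotically normal. Since the variables are pairwise independent, its limit variance is

$$\sigma_*^2(f)=\sigma^2_{MC}-\sum_{j=1}^{80}\operatorname{Var}\big(\mathbb E[f(U)\mid U^j]\big).$$

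The theorems remain valid, with limit variance (1), if the blocks have non-degenerate Gaussian copulas. They also cover digital and barrier payoffs. The sample does not depend on the payoff, and the bound of Theorem 3.2 holds for all strikes and payoffs at once.

These statements concern accuracy for a given number of evaluations of $f$. The construction needs the cell probabilities of $C$, a raking involves up to $n^d$ cells, and our constants depend on $C$ and $d$. We make no claim about running time in high dimension. Finding a fast implementation with the same guarantees remains open.
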